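# Opaque Algorithms Earn the Stackelberg Payoff without Richness

Claude

*Autonomous unpublished manuscript*

A firm lets a $Q$-learning algorithm serve a sequence of consumers, who see a noisy signal of its current action and nothing of its past. Waizmann (2024) proves that the algorithm learns the Stackelberg action in rich games, where every action has a state in which its worst payoff exceeds the best payoff of any other action. We remove this hypothesis. Take any generic finite game with bounded payoffs and at least two, possibly identical, states, and any algorithm from a class that includes the usual power-law schedules. If the signal noise $\gamma$ is small, the firm almost surely earns at least its Stackelberg payoff, up to the same error as in rich games. It takes the Stackelberg action in all but an expected fraction $O(\gamma)$ of periods, and this order is sharp. The required signal precision must in general depend on the algorithm. We give two conditions, both weaker than richness, under which it can be chosen uniformly.

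# 1. Introduction

Firms hand decisions about prices, recommendations and service quality to learning algorithms. The data from which such an algorithm learns come from consumers who anticipate its behavior. If they expect poor service, they dismiss signs of good service as noise. Trials of good service then go unrewarded, and the algorithm concludes that it does not pay.

Waizmann (2024) shows that opacity can break this circle. His main result is that an algorithm whose inputs are hidden from consumers learns the Stackelberg action, provided signals are precise and the game is rich. Richness keeps every action in use, so consumers keep believing their signals. It fails as soon as one action is never optimal. In particular, it fails in the basic quality problem, where the firm always wants to commit to high quality and is always tempted to deliver low quality.

We obtain three results. First, richness is not needed for the algorithm to earn the Stackelberg payoff (Theorem 1). Waizmann's almost sure lower bound on profits holds even if the Stackelberg action is strictly dominated in every state. For this we assume bounded payoffs and regular learning schedules, and we let the required precision depend on the algorithm.

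Second, the precision can be chosen uniformly under conditions weaker than richness (Theorem 2). One of them needs no additional assumptions and gives Waizmann's theorem as a special case. The other is necessary as well as sufficient in two-action quality games.

Third, two differences between Theorem 1 and the result for rich games are unavoidable (Proposition 1). The algorithm can depart from the Stackelberg action with a frequency proportional to the noise, and in some games no single level of precision works for all algorithms.

The main difficulty is that the Stackelberg outcome need not be an equilibrium, so local stability arguments do not apply. We instead study the algorithm's excursions away from the Stackelberg action, and show that they never occupy nearly all histories at the same date.

Section 2 sets out the model and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 lists what remains open. The Appendix contains the proofs.

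# 2. Model and algorithm

## 2.1. Model

The model is that of Waizmann (2024) with an opaque algorithm, without his richness assumptions.

**Environment** In each period $t=0,1,\ldots$, the algorithm meets a new consumer. Their action sets $A_Q$ and $A_{\mathrm{SR}}$ are finite, and $m=|A_Q|\ge2$. Shocks $\omega_t$ are iid. The algorithm observes the *state* $s_t$, which is the cell containing $\omega_t$ in a finite partition $S$. State $s$ has probability $q(s)>0$.

The consumer's payoff is $u_{\mathrm{SR}}(a,\beta)$. The firm's payoff $u_Q(a,\beta,\omega)$ has finite variance. Write
$$u_s(a,\beta)=\mathbb E[u_Q(a,\beta,\omega)\mid s],\qquad M=\max_{s,a,\beta}|u_s(a,\beta)|.$$
We call these primitives the *game*.

**Timing** The algorithm sees $s_t$ and takes an action $a_t$. A signal is drawn from a finite set $\Phi$ according to $p(\cdot|a_t)$. The consumer sees the signal and acts. The algorithm then observes its payoff $r_t$.

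**Definition 1** ($\gamma$-perfect signalling). *For $\gamma>0$, the signalling structure is $\gamma$-perfect if there are distinct signals $\phi_a$, $a\in A_Q$, with $p(\phi_a|a)\ge1-\gamma$.*

**Opaque algorithm** Consumer $t$ knows the date and the algorithm's parameters, but sees neither the state nor the history. Her strategy is a map $\Phi\to\Delta(A_{\mathrm{SR}})$. Let $\mu_t(a)=\mathbb P[a_t=a]$. In an *equilibrium*, each consumer $t$ best-responds to her signal given the prior $\mu_t$. Equilibria exist because $\mu_t$ depends only on the strategies of earlier consumers.

**Genericity** Each $a\in A_Q$ has a unique best response $\mathrm{BR}(a)$. In each state,
$$U_s(a)=u_s(a,\mathrm{BR}(a))$$
has a unique maximizer $a_s^*$. We call $a^*_s$ the *Stackelberg action* of state $s$ and $V_s=U_s(a^*_s)$ its *Stackelberg payoff*.

**Example 1.** A retailer chooses the quality of its service, and the consumer asks for a repair or returns the product. There are two equally likely states, both with these payoffs:

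| | repair | return |
|---|---|---|
| high | 2, 3 | 0, 2 |
| low | 3, 0 | 1, 1 |

This is the second of the three payoff matrices in Waizmann's leading example. The Stackelberg action is high, although low strictly dominates it. ■

## 2.2. Q-learning

The algorithm (Watkins and Dayan, 1992) enters period $t$ with values $Q_t(s,a)$, starting from an arbitrary $Q_0$. With probability $\varepsilon_t$ it *experiments* and draws its action uniformly from $A_Q$. Otherwise it takes the *greedy* action, drawn uniformly from the maximizers of $Q_t(s_t,\cdot)$. If the pair $(s_t,a_t)$ has occurred $n$ times before, then
$$Q_{t+1}(s_t,a_t)=(1-\alpha_n)Q_t(s_t,a_t)+\alpha_nr_t .$$
All other values stay the same. We maintain Waizmann's assumptions on $\alpha_n,\varepsilon_t\in(0,1]$.

**Assumption (Step-Size).** *$\sum_n\alpha_n=\infty$, $\sum_n\alpha_n^2<\infty$, and $1/\alpha_{n+1}\le1/\alpha_n+1$ for all $n$.*

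**Assumption (Experimentation).** *$\sum_t\varepsilon_t=\infty$ and $\varepsilon_t\downarrow0$.*

Some results use a further condition.

**Definition 2** (Regular algorithm). *For $D\ge1$ and $\kappa\in(0,1]$, the algorithm is $(D,\kappa)$-regular if $\alpha_k\le D\alpha_n$ whenever $1\le n\le2k$, and $\varepsilon_t\le t^{-\kappa}$ for all large $t$. It is regular if this holds for some $(D,\kappa)$.*

For instance, $\alpha_n=(n+1)^{-\chi}$ and $\varepsilon_t=\min\{1,\varepsilon(t+1)^{-\chi'}\}$ are regular for all $\chi\in(1/2,1]$, $\chi'\in(0,1]$ and $\varepsilon>0$.

# 3. Results

Among the periods before $T$ with state $s$, let $f_T(s)$ be the fraction in which the algorithm takes $a_s^*$, and let $\bar r_T(s)$ be its average payoff.

## 3.1. Benchmark

**Theorem** (Waizmann, 2024, Theorem 3 and Remark 1). *Suppose every action $a$ has a state $s$ such that*
$$\min_\beta u_s(a,\beta)>\max_{a'\ne a}\max_\beta u_s(a',\beta).\tag{1}$$
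*Then there is $\bar\gamma>0$, depending only on the game, such that the following holds for every algorithm and every full-support $\gamma$-perfect structure with $\gamma\le\bar\gamma$. In each state, almost surely, $f_T(s)\to1$ and the long-run average payoff is within $\gamma M$ of $(1-\gamma)V_s$.*

In Example 1, neither action satisfies (1).

## 3.2. Games without richness

**Example 1** (continued). While $\varepsilon_t$ is large relative to $\gamma$, consumers believe their signals and the algorithm learns to provide high quality. But $\gamma$ is fixed and experimentation dies out. Once low quality is rare enough, consumers put bad signals down to noise. Low quality then earns 3, and its $Q$-value climbs toward that of high quality. If the algorithm switched to low quality on nearly all histories at once, consumers would ignore good signals too, and the $Q$-value of high quality could collapse. We show that this never happens. ■

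Call an action a *temptation* in state $s$ if it is not the Stackelberg action of any state, yet $\max_\beta u_s(a,\beta)\ge V_s$. Low quality is a temptation in Example 1.

**Definition 3.** *The algorithm secures the Stackelberg outcome if the following hold in every state $s$.*

1. *Almost surely, $\liminf_{T}\bar r_T(s)\ge(1-\gamma)V_s-\gamma M$.*
2. *For the constant $C$ in (3) below, which depends only on the game,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P[a_t\ne a_s^*\mid s_t=s]\le C\gamma .$$
3. *If there is no temptation in $s$, then almost surely $f_T(s)\to1$ and every limit point of $\bar r_T(s)$ is within $\gamma M$ of $(1-\gamma)V_s$.*

*A number $\bar\gamma>0$ is a threshold for the algorithm if the algorithm secures the Stackelberg outcome in every equilibrium under every $\gamma$-perfect structure with $\gamma\le\bar\gamma$.*

**Theorem 1** (No richness). *Suppose $u_Q$ is bounded and $|S|\ge2$. Then every regular algorithm has a threshold.*
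*Proof in Appendix A.1.*

In Example 1, the retailer therefore earns at least $2-5\gamma$ per period in the long run, almost surely. The unique Nash equilibrium of the payoff matrix gives it 1.

The condition $|S|\ge2$ is implied by the hypothesis of the benchmark. Its only role is that the $Q$-values of a given state are updated at random dates.

**Remark 1.** *Properties 1 and 2 continue to hold under the hypotheses of Theorem 1 if consumers observe the current state. Only the history has to be hidden.*

**Remark 2.** *If no state has a temptation, Theorem 1 holds without boundedness, regularity or $|S|\ge2$.*

The proof has two parts. The first shows that it suffices for consumers to believe the signal of the Stackelberg action in all late periods. That action's $Q$-value then stays high, and an accounting inequality forces every frequently used action to earn about as much on average. An inferior action can do so only by being misread, which happens only at dates when its probability is $O(\gamma)$.

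The second part shows that the Stackelberg action is greedy with probability bounded away from zero at *every* late date. Opacity makes the dates at which an inferior action is misread deterministic. A long spell on such an action must almost always cover the latest of these dates, and few histories use the action then. Spells can be interrupted by spells on other inferior actions, and we handle this by induction on the number of actions involved.

## 3.3. Uniform thresholds

**Theorem 2** (Uniform thresholds).

1. *Suppose every Stackelberg action $a$ has a state satisfying (1). Then there is a threshold common to all algorithms.*
2. *Suppose $u_Q$ is bounded, $|S|\ge2$, and every Stackelberg action $a$ has a state $s$ such that*
$$\min_\beta u_s(a,\beta)>\max_{a'\ne a}u_s(a',\mathrm{BR}(a')).\tag{2}$$
*Then, for each $(D,\kappa)$, there is a threshold common to all $(D,\kappa)$-regular algorithms.*

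*Proof in Appendix A.2.*

Part 1 contains the benchmark. If every action satisfies (1) in some state, then every action is a Stackelberg action and there are no temptations. Part 2 shows that the payoffs other actions earn when misread can be ignored, however large they are.

## 3.4. Sharpness

**Proposition 1.**

1. *Modify Example 1 so that high quality pays the retailer 2 against both responses. Let there be two signals, each wrong with probability $\gamma$. There is a regular algorithm such that, for every $\gamma\in(0,1/2)$ and every equilibrium,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mu_t(\mathrm{low})\ge\frac{\gamma}{20}.$$
2. *Suppose some action $a^\circ$ is, in every state, the firm's unique best response to $\mathrm{BR}(a^\circ)$. For every full-support signalling structure, there are a $(2,1)$-regular algorithm and an equilibrium in which $a^\circ$ has limiting frequency one almost surely.*

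*Proof in Appendix A.3.*

By part 1, the order $\gamma$ in property 2 is exact, and property 3 cannot be extended to all states. Part 2 is a version of Claim 1 in Waizmann (2024). Applied to Example 1, it shows that the threshold in Theorem 1 must depend on the algorithm. It also gives a converse to Theorem 2.

**Corollary 1.** *Let $u_Q$ be bounded, $|S|\ge2$ and $D\ge2$. Let the actions and the consumer's payoffs be as in Example 1. Suppose that, in every state, the firm strictly prefers repair to return at either quality, and $u_s(\mathrm{high},\mathrm{return})\ne u_s(\mathrm{low},\mathrm{return})$. Then the $(D,\kappa)$-regular algorithms have a common threshold if and only if every Stackelberg action has a state satisfying (2).*

# 4. Related literature

The closest work is Waizmann (2024), from which we take the model, the example, and the idea that an action's signal is believed as long as the action stays in use. The first step of our proof of Theorem 2, part 1, is his. His paper refers to an online appendix on conditions for convergence to the Stackelberg action, including an example showing that strict dominance cannot replace (1). We have not seen that appendix, and the temptation-free cases of our results may overlap with it. Our main contribution concerns games with temptations, where such convergence can fail.

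Bagwell (1995) shows that slight noise destroys the value of commitment in pure equilibria. Van Damme and Hurkens (1997) show that a mixed equilibrium near the Stackelberg outcome survives, and Maggi (1999) restores the value of commitment through private information. Oechssler and Schlag (2000) find that almost all of the adaptive dynamics they examine admit the no-commitment outcome in Bagwell's example. Theorem 1 is a selection result for general finite games: a given regular $Q$-learner selects the Stackelberg outcome as noise vanishes.

Stackelberg payoff bounds also arise from reputation (Fudenberg and Levine, 1989), which relies on commitment types and observed histories, and from algorithms designed for the leader's problem (e.g., Haghtalab, Podimata, and Yang, 2023). Our algorithm is a standard one, and our consumers observe no history.

Among our tools, Lemma 3 is a standard stochastic approximation argument; compare Tsitsiklis (1994) and Waizmann's Lemma 5. Lemma 4 adapts the queueing recursion of Lindley (1952). Jehiel and Samet (2005) derive related payoff guarantees for players who choose by average past payoffs.

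# 5. Conclusion

An opaque algorithm does not need states that force it to use each of its actions. A tempting action is profitable only while it is rare, and its occasional use does not displace the Stackelberg action.

We do not know whether Theorem 1 extends, in games with temptations, to unbounded shocks, irregular schedules or a single state. Beyond Corollary 1, we also leave open exactly which games admit a uniform threshold.

# A. Proofs

Intervals of periods are sets of integers, and $\gamma\le1/2$ throughout. By genericity, there is $K\ge1$ such that $\mathrm{BR}(a)$ is the only best response whenever the odds of $a$ against all other actions are at least $K/2$. Put
$$d=\min_s\min_{a\ne a^*_s}\big(V_s-U_s(a)\big),\qquad C=\frac{mK(1+4M/d)}{\min_sq(s)}.\tag{3}$$
Call $a$ *credible* in period $t$ if $\mu_t(a)\ge K\gamma$. Its odds after $\phi_a$ are then at least $K\gamma(1-\gamma)/\gamma\ge K/2$, so in equilibrium the consumer answers $\phi_a$ with $\mathrm{BR}(a)$.

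We work with one state $s$ at a time and write $q=q(s)$ and $Q_t(a)=Q_t(s,a)$. We use the following notation.

- A *play* of $a$ is a period with state $s$ and action $a$. There are $n_t(a)$ plays of $a$ and $e_t$ experiments before period $t$.
- The greedy action $g_t$ for state $s$ is drawn at the start of every period, before the state. Let $\pi_t(a)=\mathbb P[g_t=a]$.
- $x_t(a)$ is the expected payoff of a play of $a$ in period $t$, given the past. By opacity it is deterministic.
- $\Xi_t(a)$ is the sum of $r_i-x_i(a)$ over the plays $i<t$ of $a$.

In equilibrium, a credible action satisfies
$$|x_t(a)-(1-\gamma)U_s(a)|\le\gamma M,\quad\text{hence}\quad|x_t(a)-U_s(a)|\le2\gamma M.\tag{4}$$
For any consumer strategies,
$$\mu_t(a)\ge\max\{\varepsilon_t,\ q\pi_t(a)\}/m,\tag{5}$$
$$\pi_{t+h}(a)\ge(1-q)^h\pi_t(a)/m.\tag{6}$$
Inequality (6) holds because the values of state $s$ do not move while other states occur.

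## A.1. Proof of Theorem 1

*Proof.* By Lemma 1 below, it suffices to show that each $a_s^*$ is credible in every period when $\gamma$ is small.

Fix $s$. Apply Lemma 2 with $c=a^*_s$, $\Delta=d/4$ and $\ell=V_s-2\Delta$ to obtain $\theta,\zeta,T_0$. Let $\gamma$ satisfy
$$2\gamma M\le\Delta,\qquad mK\gamma\le\min\{q\zeta,\ q\theta,\ \varepsilon_{T_0}\}.$$
If $a\ne c$ and $\pi_t(a)>\zeta$, then $a$ is credible by (5), and $x_t(a)\le\ell-\Delta$ by (4). So (H2) holds.

By (5), $c$ is credible in all periods $t\le T_0$. Let $T>T_0$ and suppose $c$ is credible before $T$. Then (4) gives (H1), so $\pi_T(c)\ge\theta$. By (5), $c$ is credible in period $T$. Induction completes the proof. □

For Remark 1, define credibility in state $s$ using the law of $a_t$ given $s_t=s$. Then (4)–(6) still hold, and the arguments for properties 1 and 2 involve no other state.

For Remark 2, suppose all Stackelberg actions are credible before $T$. For small $\gamma$, (4) and the absence of temptations imply that $\min_{t<T}x_t(a_s^*)$ exceeds $\max_{t<T}x_t(a)$ for every $a\ne a_s^*$, by a margin depending only on the game. Lemma 3 then gives $\pi_T(a^*_s)\ge1/2$ for $T\ge T_0$, where $T_0$ depends only on the game and the algorithm. Use this in place of Lemma 2, and run the induction for all states together.

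**Lemma 1.** *There is $\gamma_1>0$, depending only on the game, with the following property. If $\gamma\le\gamma_1$ and, in an equilibrium, every Stackelberg action is credible in all large periods, then the algorithm secures the Stackelberg outcome.*

*Proof.* Let $\gamma\le d/(8M)$ and $v=(1-\gamma)V_s-\gamma M$. By (4) and Lemma 3, $\liminf_tQ_t(a_s^*)\ge v$ almost surely. So for each $y<v$, Lemma 4 applies from some finite period on.

By the strong law, $e_t=o(t)$ and $\sum_{i<t}(r_i-y)^2=O(t)$ almost surely. By the Cauchy–Schwarz inequality, the terms deleted in Lemma 4 sum to $o(t)$. Letting $y\uparrow v$, we obtain for every $a$, almost surely,
$$\sum_{\text{plays }i<t\text{ of }a}(r_i-v)\ge-o(t).\tag{7}$$
Summing over $a$ gives property 1.

Let $a\ne a^*_s$, and let $n'_t(a)$ count the plays of $a$ before $t$ at which $a$ is not credible. Then $\mathbb E[n_t'(a)]\le K\gamma t$. We have $x_i(a)-v\le-d/2$ when $a$ is credible, and $x_i(a)-v\le2M$ always. Since $\Xi_t(a)=o(t)$, inequality (7) yields
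$$n_t(a)\le(1+4M/d)\,n_t'(a)+o(t)\quad\text{almost surely.}$$
By bounded convergence, the same holds in expectation. Summing over $a\neq a^*_s$ and dividing by $qt$ gives property 2.

Finally, suppose $s$ has no temptation. Each $a\ne a^*_s$ is then eventually credible or has $\max_\beta u_s(a,\beta)<V_s$. In both cases $\limsup_tx_t(a)<v$ if $\gamma_1$ is small. By Lemma 3, $a_s^*$ is eventually the only greedy action, so $f_T(s)\to1$. The payoff bound in property 3 follows from (4) and $\Xi_t(a)=o(t)$. □

**Lemma 2.** *Suppose $u_Q$ is bounded, $q<1$, and the algorithm is $(D,\kappa)$-regular. Fix $c\in A_Q$, $\ell\in[-M,M]$ and $\Delta>0$. There are $\theta,\zeta>0$, depending only on the game, $\Delta$, $D$ and $\kappa$, and there is $T_0$, depending also on the algorithm, such that the following holds. For any signalling structure, any consumer strategies and any $T\ge T_0$, we have $\pi_T(c)\ge\theta$ provided that*

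- *(H1) $x_t(c)\ge\ell+\Delta$ for all $t<T$;*
- *(H2) for all $t$ and $a\ne c$, if $x_t(a)>\ell-\Delta$ then $\pi_t(a)\le\zeta$.*

*Proof.* For $a\ne c$, call period $t$ *$a$-favorable* if $x_t(a)>\ell-\Delta$. These periods are deterministic.

Constants below depend only on the game, $\Delta$, $D$ and $\kappa$. An integer $H$ and the number $\zeta$ are chosen at the end. Terms $o(1)$ vanish as $T\to\infty$ with the algorithm, $H$ and $\zeta$ fixed. They do so uniformly over signalling structures, strategies satisfying (H1) and (H2), and the dates considered.

Put $B=\sup|u_Q|+\Delta$, $t_0=\lceil\sqrt T\rceil$, $t_1=\lceil T/2\rceil$ and $I=[t_1,T]$. Let $G$ be the event that, for all $a$ and all $t\in[t_0,T]$,
$$|Q_t(a)|\le B,\qquad Q_t(c)\ge\ell,\qquad|\Xi_t(a)|\le\tfrac\Delta4n_t(a),\tag{8}$$
$$e_T+1+1/\alpha_0\le(3m/q)\,n_{t_1}(a).\tag{9}$$
Then $\mathbb P[G]=1-o(1)$. For (8), this follows from Lemma 3 and (H1). For (9), put $\Sigma=\sum_{i<t_1}\varepsilon_i$, which tends to infinity. The mean of $e_T$ is at most $2\Sigma$, and the number of experimental plays of $a$ before $t_1$ has mean $q\Sigma/m$. Both are sums of independent indicators, so Chebyshev's inequality applies.

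**Step 1: growth of counts.** *There is a constant $\Gamma\ge1+3m/q$ such that, on $G$, for $k\le t$ in $I$, we have $n_t(a)\le\Gamma n_k(a)$ in each of two cases:*

- *(i) $a$ is not greedy in any period of $(k,t)$;*
- *(ii) $a\ne c$ and no period of $(k,t)$ is $a$-favorable.*

In case (i), $n_t(a)\le n_k(a)+1+e_T$, and (9) applies.

In case (ii), sum $r_i-\ell$ over the plays of $a$ in $[k,t)$. By Lemma 4, the bound $1/\alpha_n\le n+1/\alpha_0$ and (9), the sum is at least $-2B(1+3m/q)n_k(a)$. Only period $k$ can be favorable, so by (8) the sum is at most
$$-\Delta\big(n_t(a)-n_k(a)\big)+2B+\Delta+\tfrac\Delta4\big(n_t(a)+n_k(a)\big).$$
Since $n_k(a)\ge1$, comparing the two bounds proves the claim.

**Step 2: unfavorable periods produce losses.** Let $\lambda=q\Delta/4$ and $\rho=\lambda^2/(8B^2)$. Put $X_i=r_i-\ell$ if period $i$ has state $s$ and no experiment, and $X_i=0$ otherwise. For $a\ne c$ and $t_0\le k<t\le T$, let $J$ be the set of periods in $[k,t)$ that are not $a$-favorable and have $g_i=a$. Define the event
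$$F(a,k,t,L)=\Big\{|J|\ge L\ \text{ and }\ \sum_{i\in J}X_i\ge-\lambda|J|\Big\}.$$

Take $T$ so large that $\varepsilon_{t_0}\le1/2$. Condition on the past and on $g_i$, which determine whether $i\in J$. If $i\in J$, then $X_i\in[-2B,2B]$ has conditional mean at most $-2\lambda$. By Hoeffding's lemma, $\exp(\lambda(X_i+\lambda)/(4B^2)+\rho)$ has conditional mean at most one. The product of these factors over $i\in J$ therefore has mean at most one, and Markov's inequality gives
$$\mathbb P[F(a,k,t,L)]\le e^{-\rho L}.\tag{10}$$

**Step 3: excursions.** For $\tau<t$ in $I$, write $b=g_\tau$ and $R=\{g_i:\tau<i\le t\}$. Call $\tau$ an *excursion at $t$* if
$$b\notin R,\qquad c\notin R,\qquad n_t(a)\le\Gamma^2n_\tau(b)\ \text{ for all }a\in R.$$
Its *length* is $t-\tau$ and its *width* is $|R|$. There is a constant $C_1$ for which the following holds.

> (∗) On $G$, let $\tau$ be an excursion at $t$, with at most $e$ experiments in $[\tau,t)$. Let $a\in R$ and $k\in[\tau,t)$ satisfy $Q_k(a)\le Q_\tau(b)$. Suppose $a$ is greedy in at most $h$ of the $a$-favorable periods of $[k,t)$, and in at least $L\ge C_1(e+h+1)$ of the others. Then $F(a,k,t,L)$ occurs.

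To prove this, note that $n_k(a)\le\Gamma^2n_i(b)$ for all $i\ge\tau$. Iterating the regularity condition gives $\alpha_{n_i(b)}\le D'\alpha_{n_k(a)}$, where $D'=D^{\lceil2\log_2\Gamma\rceil}$.

Action $b$ is played at most $e+1$ times in $[\tau,t)$. Hence $y=\max\{\ell,\min_{\tau\le i\le t}Q_i(b)\}$ satisfies
$$Q_k(a)-y\le Q_\tau(b)-y\le2BD'(e+1)\,\alpha_{n_k(a)}.$$
The largest $Q$-value is at least $y$ throughout $[k,t)$, and $y\ge\ell$. By Lemma 4, the sum of $r_i-\ell$ over the plays of $a$ in $[k,t)$ is at least $-2B(D'+1)(e+1)$.

At most $e+h$ of these plays are experiments or fall in favorable periods. Removing them gives
$$\sum_{i\in J}X_i\ge-2B(D'+2)(e+h+1).$$
So (∗) holds with $C_1=2B(D'+2)/\lambda$.

From now on let $H\ge mC_1$ and $W=\lceil T^{\kappa/2}\rceil$. For large $T$, regularity gives $\varepsilon_i\le8/W^2$ for all $i\in I$.

**Step 4: short excursions.** *For each $t\in I$, the probability that $G$ occurs and there is an excursion at $t$ with length in $(H,W]$ is at most*
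$$m(H+2)\zeta+m\sum_{i\ge H}e^{-\rho i/m}+o(1).\tag{11}$$

Discard the event that there is an experiment in $I\cap[t-W,t)$, which has probability at most $8/W$. For each $a\ne c$, also discard the event that $a$ is greedy in an $a$-favorable period of $[t-H,t]$, or in the last $a$-favorable period before $t-H$. By (H2), these events have total probability at most $m(H+2)\zeta$.

On the rest of $G$, let $\tau$ be such an excursion. Let $k$ be the smallest period with $g_k=g_{k+1}=\dots=g_{t-H}$. Then $\tau<k\le t-H$.

No period $i\in[k,t)$ is $g_i$-favorable. For $i\ge t-H$ this was discarded directly. If it failed for some $i<t-H$, the last $g_i$-favorable period before $t-H$ would lie in $[k,t-H)$, where $g_i$ is greedy. That too was discarded.

Without experiments, only the greedy action's value moves, so the second-largest $Q$-value (counted with multiplicity) is nonincreasing on $[\tau,t]$. Since $g_k\ne g_{k-1}$, we have $Q_k(g_k)=Q_{k-1}(g_k)$, and this is at most the second-largest value in period $k-1$. Hence $Q_k(a)\le Q_\tau(b)$ for every $a$.

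Some $a\in R$ is greedy in at least $(t-k)/m\ge C_1$ periods of $[k,t)$. By (∗) with $e=h=0$, the event $F(a,k,t,(t-k)/m)$ occurs. Summing (10) over $a$ and $k\le t-H$ proves (11).

**Step 5: long excursions.** Let $E_j(t)$ be the event that there is an excursion at $t$ of width at most $j$ and length greater than $H$. Put
$$P_j=\max_{t\in I}\mathbb P[G\cap E_j(t)],$$
so that $P_0=0$. We bound $P_j$ in terms of $P_{j-1}$.

Fix $t\in I$ and $j\ge1$. For $a\ne c$, let $z_a$ be the last $a$-favorable period in $[t_1,t]$, with $z_a=-\infty$ if there is none. On $G$, consider an excursion $\tau$ at $t$ of width at most $j$ and length greater than $W$. Choose $a\in R$ with the largest count $n_t(a)$. We claim:

> (∗∗) If $\max\{z_a,\tau+H+1\}\le i\le t$ and $E_{j-1}(i)$ fails, then $a$ is greedy in some period of $[i-H,i]$.

Suppose not. Let $\tau'$ be the last period of $[\tau,i]$ in which $a$ or $b$ is greedy. Then $\tau'<i-H$, and every greedy action $a'$ in $(\tau',i]$ belongs to $R\setminus\{a\}$. If $\tau'=\tau$, then $n_i(a')\le n_t(a')\le\Gamma^2n_\tau(b)$. Otherwise $g_{\tau'}=a$, and cases (ii) and (i) of Step 1 give
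$$n_i(a')\le n_t(a)\le\Gamma n_i(a)\le\Gamma^2n_{\tau'}(a).$$
Either way, $\tau'$ is an excursion at $i$ of width at most $j-1$ and length greater than $H$. This contradiction proves (∗∗).

Now discard the following events, whose definitions do not involve $\tau$ or $a$.

1. For each $a'\ne c$ with $z_{a'}$ finite, the event $E_{j-1}(z_{a'})$. Within $G$, these have total probability at most $mP_{j-1}$.
2. For each such $a'$, the event that $a'$ is greedy somewhere in $[z_{a'}-H,z_{a'}]$. By (6) and (H2), the total probability is at most $m^2(H+1)(1-q)^{-H}\zeta$.
3. For each integer $1\le\nu<2/\kappa$, the event that $E_{j-1}(i)$ occurs for more than $W^\nu/2$ periods $i\in I\cap[t-W^\nu,t)$. By Markov's inequality, the total probability within $G$ is at most $(4/\kappa)P_{j-1}$.
4. For each such $\nu$, the event that $I\cap[t-W^{\nu+1},t)$ contains more than $W^{\nu-1/2}$ experiments. The expected number is at most $8W^{\nu-1}$, so the total probability is $o(1)$.

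Work on the rest of $G$. If $z_a>\tau+H$, then (∗∗) with $i=z_a$ contradicts items 1 and 2. So $z_a\le\tau+H$, and $a$ is greedy in at most $H$ of the $a$-favorable periods of $[\tau,t)$.

Choose $\nu$ with $W^\nu<t-\tau\le W^{\nu+1}$. Then $1\le\nu<2/\kappa$. By item 3, claim (∗∗) applies to at least $W^\nu/2-H$ periods $i\in[t-W^\nu,t)$. Each period in which $a$ is greedy accounts for at most $H+1$ of them. Hence, for large $T$, action $a$ is greedy in at least
$$L_\nu=\frac{W^\nu}{4(H+1)}\ge C_1\big(W^{\nu-1/2}+H+1\big)$$
periods of $[\tau,t)$ that are not $a$-favorable.

Since $b$ is greedy at $\tau$, we have $Q_\tau(a)\le Q_\tau(b)$. By item 4 and (∗) with $k=\tau$, the event $F(a,\tau,t,L_\nu)$ occurs. By (10), the union of these events over $a$ and $\tau$ has probability at most $mTe^{-\rho L_1}=o(1)$.

Adding the short excursions from Step 4, we obtain $P_j\le\Lambda P_{j-1}+\eta+o(1)$, where $\Lambda=m+4/\kappa$ and
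$$\eta=m\sum_{i\ge H}e^{-\rho i/m}+\Big(m(H+2)+m^2(H+1)(1-q)^{-H}\Big)\zeta .$$
Therefore
$$P_{m-1}\le m\Lambda^m\eta+o(1).\tag{12}$$

**Step 6: conclusion.** Let $h'$ count the periods $i\in[t_0,T)$ that have $g_i\ne c$ and are $g_i$-favorable. Put
$$N=t_0+1/\alpha_0+1+2e_T+h'.$$
By (H2), $\mathbb E[N]\le m\zeta T+o(T)$. So $N\le\lambda T/(20mB)$ except with probability $C_2\zeta+o(1)$, where $C_2=20m^2B/\lambda$.

Suppose this bound and $G$ hold. For $a\ne c$, apply Lemma 4 on $[t_0,T)$ with $y=\ell$, and remove the plays that are experiments or fall in favorable periods. This gives
$$\sum_{i\in J}X_i\ge-2BN\ge-\lambda T/(10m).$$
By (10), outside an event of probability $o(1)$, it follows that $|J|<T/(10m)$ for every $a\ne c$. Then $g_i\ne c$ in at most $N+T/10\le T/5$ periods before $T$. Thus $c$ is greedy somewhere in $I$, and in at least $3T/10$ periods before $t_1$.

The sum $\sum_{i<t_1}\mathbb 1\{g_i=c\}(\mathbb 1\{s_i=s\}-q)$ has mean zero and variance at most $T$, and $\mathbb E[e_T]=o(T)$. So, outside a further event of probability $o(1)$,
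$$n_{t_1}(c)\ge qT/4\ge T/\Gamma^2.$$
The last period of $I$ in which $c$ is greedy is then either $T$ or an excursion at $T$. By (12),
$$\mathbb P\big[g_i=c\text{ for some }i\in[T-H,T]\big]\ge1-m\Lambda^m\eta-C_2\zeta-o(1).$$

Choose $H$ large and then $\zeta$ small, so that $m\Lambda^m\eta+C_2\zeta\le1/4$. For large $T$ the probability above is at least $1/2$, so some $i\in[T-H,T]$ has $\pi_i(c)\ge1/(2H+2)$. By (6),
$$\pi_T(c)\ge\theta:=\frac{(1-q)^H}{2m(H+1)}.\qquad\square$$

## A.2. Proof of Theorem 2

*Proof.* By Lemma 1, it suffices to make each Stackelberg action $c$ credible in all large periods.

1. In the state where $c$ satisfies (1), Lemma 3 gives $\pi_t(c)\to1$. By (5), $c$ is eventually credible if $mK\gamma<q$.

2. In the state where $c$ satisfies (2), let $3\Delta$ be the difference between the two sides, and let $\ell=\min_\beta u_s(c,\beta)-\Delta$. Then (H1) holds whatever consumers do. Take $\theta,\zeta$ from Lemma 2, and let $2\gamma M\le\Delta$ and $mK\gamma\le q\min\{\theta,\zeta\}$. By (4) and (5), (H2) holds. So $\pi_T(c)\ge\theta$, and $c$ is credible, for all $T\ge T_0$. The restrictions on $\gamma$ involve only the game, $D$ and $\kappa$. □

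## A.3. Proofs of Proposition 1 and Corollary 1

*Proof of part 1.* Take $\alpha_n=1/(n+2)$ and $\varepsilon_t=1/(t+5)$, with $Q_0(\mathrm{high})=2$ and $Q_0(\mathrm{low})=3/2$ in both states. Fix a state $s$. The value of high is always 2. The process
$$Z_t=(n_t(\mathrm{low})+1)(Q_t(\mathrm{low})-2)$$
starts at $-1/2$. At each play of low it rises by one after a repair and falls by one after a return. Low is greedy exactly when $Z_t>0$.

Let $E=\{t:\mu_t(\mathrm{low})\ge\gamma\}$. Outside $E$, consumers ask for a repair after both signals. Suppose the claim fails. Then $E$ has upper density below $1/20$.

Call $t$ *bad* if some interval $[t,t']$ has more than a quarter of its periods in $E$, and *good* otherwise. Good periods lie outside $E$. Working from left to right, cover the bad periods before $T$ by disjoint such intervals, of total length $L$. They lie in $[0,T+L)$, so $L/4\le(T+L)/20$ for large $T$. Thus bad periods have upper density at most $1/4$.

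Since $\varepsilon_t$ is decreasing and not summable, summation by parts and the strong law give the following. Almost surely, the number of experimental plays of low in good periods, minus the number in bad periods, tends to infinity.

It follows that, almost surely, infinitely many good periods $t$ have $Z_{t+1}>0$. Otherwise, from some date on, $\min\{Z_t,-1/2\}$ would rise by one at each experimental play of low in a good period. It falls by at most one at such a play in a bad period, and is unchanged in all other periods. It would then tend to infinity, which is impossible.

Fix a good $t$ and a history with $Z_{t+1}>0$. Let $\chi_i$ indicate that period $i$ has state $s$ and no experiment selects high. These variables are independent, with means in $[0.4,0.5]$. Put $w_i=-\chi_i$ for $i\in E$ and $w_i=\chi_i$ otherwise. While $Z_i>0$, we have $Z_{i+1}-Z_i\ge w_i$.

At most $(j+1)/4$ periods of $(t,t+j]$ lie in $E$, so $w_{t+1}+\dots+w_{t+j}$ has mean at least $0.175j-0.225$. By Hoeffding's inequality, there is an absolute constant $j_0$ such that these sums are nonnegative for all $j>j_0$ with probability at least $1/2$. With probability at least $0.4^{j_0}$, the first $j_0$ terms all take their largest values, which are nonnegative. Conditioning on this only raises the later sums. So $Z$ stays positive forever with conditional probability at least $0.4^{j_0}/2$.

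By Lévy's zero–one law, $Z$ is almost surely positive from some date on. This holds in both states, so $\mu_t(\mathrm{low})\to1$, a contradiction. □

*Proof of part 2.* Let every consumer play $\beta^\circ=\mathrm{BR}(a^\circ)$ after every signal. By full support, there is $\eta>0$ such that this is optimal whenever $\mu_t(a^\circ)\ge1-\eta$.

Take $Q_0(s,a)=u_s(a,\beta^\circ)$, $\alpha_n=1/(n+N)$ and $\varepsilon_t=1/(t+N)$ with $N\ge2$. This algorithm is $(2,1)$-regular. After $n$ plays, a $Q$-value differs from its initial value by $(\xi_1+\dots+\xi_n)/(n+N-1)$, where the $\xi_i$ are iid with mean zero. By the strong law, the supremum over $n$ of its absolute value tends to zero in probability as $N\to\infty$.

Hence, for large $N$, $\mu_t(a^\circ)\ge1-\eta$ for all $t$, and the strategies form an equilibrium. Also $Q_t\to Q_0$ almost surely, so $a^\circ$ is eventually greedy in every state. □

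*Proof of Corollary 1.* Sufficiency is part 2 of Theorem 2. For necessity, note that $\min_\beta u_s(\mathrm{low},\beta)=U_s(\mathrm{low})$, so low satisfies (2) in any state where it is the Stackelberg action. Thus the condition can fail only if high is a Stackelberg action and $u_s(\mathrm{high},\mathrm{return})<u_s(\mathrm{low},\mathrm{return})$ for all $s$. Part 2 of Proposition 1, with $a^\circ=\mathrm{low}$, then violates property 2 for every $\gamma<1/C$. □

## A.4. Auxiliary lemmas

Both lemmas hold for every algorithm and all consumer strategies.

**Lemma 3.**

1. *Almost surely, $\Xi_t(a)/n_t(a)\to0$, and every limit point of $Q_t(a)$ lies in $[\liminf_tx_t(a),\limsup_tx_t(a)]$.*
2. *Fix $\delta>0$. The probability that*
$$|\Xi_t(a)|\le\delta n_t(a)\quad\text{and}\quad\min_{i<t}x_i(a)-\delta\le Q_t(a)\le\max_{i<t}x_i(a)+\delta$$
*for all $a$ and all $t\ge t_0$ tends to one as $t_0\to\infty$, uniformly over signalling structures and consumer strategies.*

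*Proof.* Experimental plays of $a$ occur independently with probabilities $q\varepsilon_t/m$, whatever consumers do. So $n_t(a)\to\infty$ almost surely, and uniformly in probability.

Let $\xi_0,\xi_1,\ldots$ be the values of $r_i-x_i(a)$ at successive plays of $a$. They are martingale differences, with conditional variances bounded by some $\sigma^2$ that depends only on the game. Put $Y_0=0$ and $Y_{n+1}=(1-\alpha_n)Y_n+\alpha_n\xi_n$.

After $n$ plays, the $Q$-value equals $Y_n$ plus a weighted average of $Q_0(a)$ and the means $x_i(a)$ at those plays. The weights are deterministic, and each tends to zero because $\sum_n\alpha_n=\infty$. By dominated convergence,
$$\mathbb E[Y_n^2]\le\sigma^2\sum_{k<n}\alpha_k^2\prod_{k<j<n}(1-\alpha_j)\to0 .$$
The process $Y_n^2+\sigma^2\sum_{k\ge n}\alpha_k^2$ is a nonnegative supermartingale. Its maximal inequality shows that $\sup_{k\ge n}|Y_k|\to0$ uniformly in probability, and hence almost surely. The same argument with step sizes $1/(n+1)$ applies to the sample mean of the $\xi_n$. Both parts follow. □

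**Lemma 4.** *Fix a history on which $\max_{a'}Q_i(a')\ge y$ for all $i\in[k,t)$, with at most $e$ experiments in $[k,t)$. For each $a$, one can delete at most $e+1$ of its plays in $[k,t)$ so that the remaining ones satisfy*
$$\sum(r_i-y)\ge-\frac{(Q_k(a)-y)^+}{\alpha_{n_k(a)}}.$$
*If $|y|\le B$ and all $|r_i|\le B$, the sum over all plays of $a$ in $[k,t)$ is at least this bound minus $2B(e+1)$.*

*Proof.* Delete the plays $i$ with $Q_{i+1}(a)<y$. After such a play, the next play of $a$ in $[k,t)$, if there is one, must be an experiment. So at most $e+1$ plays are deleted.

Define
$$Z_i=\big(1/\alpha_{n_i(a)}-1\big)\,(Q_i(a)-y)^+\ge0 .$$
It changes only at plays of $a$. At a deleted play, $Z_{i+1}=0\le Z_i$. At any other play, with $n=n_i(a)$, Assumption (Step-Size) gives
$$Z_{i+1}\le\frac{Q_{i+1}(a)-y}{\alpha_n}=\Big(\frac1{\alpha_n}-1\Big)(Q_i(a)-y)+r_i-y\le Z_i+r_i-y .$$
Summing gives $0\le Z_t\le Z_k+\sum(r_i-y)$, where the sum runs over the remaining plays. The last claim holds because each deleted term is at least $-2B$. □
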